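# Approximating $f$-Divergences by Making Decisions on Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

An H-divergence compares two distributions through the optimal loss of a decision task on each of them and on their mixture. The task is arbitrary, so one might hope to design it to recover a familiar quantity such as total variation. We determine how well this can be done. For every bounded symmetric $f$-divergence, a function of the Jensen-Shannon divergence is an asymptotically best uniform approximation among all H-divergences as the alphabet grows. For total variation the optimal error is exactly $\frac12\log_2\frac54$. We then allow several tasks and $r$ mixtures. We identify the $f$-divergences that can be computed exactly, and show that log loss remains optimal among tasks that are label invariant or suitably bounded. With the best choice of $r$ mixtures, the error for total variation is asymptotic to $\beta/r$, where $\beta=0.2801\ldots$ is Bernstein's constant.

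## 1 INTRODUCTION

A simple way to compare two data sources is to fit a model to each, fit a third model to their mixture, and see how much worse the third one does. Zhao et al. (2022) formalize this as the H-divergence. It has two free ingredients: a decision task, and a function that combines the resulting gaps in optimal loss. Their Figure 1 shows the H-divergences overlapping the $f$-divergences, with the Jensen-Shannon (JS) divergence in the overlap. We ask what else lies in the overlap, and how far the other $f$-divergences are from it. In particular, can a well designed task measure total variation?

If the learner must predict which source produced each sample, then $f$-divergences are reductions in Bayes risk (Nguyen et al., 2009; Reid & Williamson, 2011). An H-divergence has no such label. The closest earlier results in this setting concern exact equality between restricted families. Pardo & Vajda (1997) studied data processing for the coordinatewise Jensen gaps of Burbea & Rao (1982), where Shannon entropy plays a special role. Jiao et al. (2014) proved that, up to scale, KL is the only Bregman divergence that is an $f$-divergence. These results do not cover nonlinear combinations of optimal losses, and they do not limit the quality of approximation.

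We find the exact asymptotic distance from every bounded symmetric $f$-divergence to the set of all H-divergences (Theorem 1). The task need not be smooth, symmetric or coordinatewise, and both ingredients may depend on the alphabet size. None of this freedom improves on log loss.

The reason is a structure theorem (Theorem 2). Suppose two pairs of distributions have the same JS divergence. After a small change in the laws of their likelihood ratios, they can be realized so that their first members, their second members and their mixtures each differ only by a permutation of outcomes. An analogous statement holds for any finite set of mixtures. This leads us to determine what more mixtures can compute (Theorem 3) and approximate (Theorems 4 and 5).

The proofs use several known ideas: switching components from discrete tomography (Hajdu & Tijdeman, 2001), differential operators that annihilate ridge functions (Diaconis & Shahshahani, 1984), and the configuration spaces of the topological Tverberg theorem (Bárány et al., 1981; Volovikov, 1996).

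## 2 BACKGROUND

### 2.1 $f$-DIVERGENCES

Let $\mathcal P_n$ be the set of distributions on $n$ outcomes. For $p,q\in\mathcal P_n$ write
$$y=\frac{p+q}2,\qquad z=\frac{p-q}2,\qquad m_s=y+sz\quad(-1\le s\le1).$$
Thus $m_1=p$, $m_{-1}=q$, and $m_0$ is the equal mixture. The *Blackwell measure* of the pair is $\alpha_{p,q}=\sum_{i:y_i>0}y_i\,\delta_{z_i/y_i}$. It belongs to the set $\mathcal B$ of mean-zero probability measures on $[-1,1]$, and every finitely supported member of $\mathcal B$ arises this way.

We write $D_g(p\|q)=\int g\,d\alpha_{p,q}$. The $f$-divergence corresponds to $g(x)=(1-x)f\big(\frac{1+x}{1-x}\big)$, which is convex with $g(0)=0$. Total variation has $g(x)=|x|$, squared Hellinger distance has $g(x)=1-\sqrt{1-x^2}$, and JS has
$$g_{\rm JS}(x)=\tfrac12(1+x)\log(1+x)+\tfrac12(1-x)\log(1-x).$$
The divergence is *bounded* if $g$ is finite and continuous on $[-1,1]$. If the divergence is symmetric we take $g$ to be even, and hence nonnegative.

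Every $f$-divergence is jointly convex. It is also unchanged by splitting outcomes: if distributions $\kappa=(\kappa_\omega)$ have disjoint supports and $\kappa p=\sum_\omega p(\omega)\kappa_\omega$, then $\alpha_{\kappa p,\kappa q}=\alpha_{p,q}$.

### 2.2 H-DIVERGENCES

A real-valued loss $\ell(i,a)$ defines the H-entropy $H_\ell(p)=\inf_a\sum_ip_i\ell(i,a)$, which we assume is finite. It is concave and continuous on $\mathcal P_n$. (It is upper semicontinuous as an infimum of linear functions, and lower semicontinuous by Rockafellar, 1970, Theorem 10.2.) Log loss, with fully supported distributions as actions, gives Shannon entropy $H_{\rm Sh}$.

Zhao et al. (2022) define
$$D^\phi_\ell(p\|q)=\phi\big(H_\ell(m_0)-H_\ell(p),\ H_\ell(m_0)-H_\ell(q)\big),$$
where $\phi$ is continuous, $\phi(0,0)=0$, and $\phi(\theta,\lambda)>0$ when $\theta+\lambda>0$. For any function $D$ of two distributions, we measure its error by
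$$\operatorname{err}_n(D,g)=\sup_{p,q\in\mathcal P_n}|D(p\|q)-D_g(p\|q)|.$$

## 3 DEFINITIONS AND THEORETICAL PROPERTIES

### 3.1 THE BEST H-DIVERGENCE

We begin with the original definition. If we know only the JS divergence of a pair, the smallest worst-case error in predicting $D_g$ is
$$E(g)=\tfrac12\sup\{D_g(p\|q)-D_g(p'\|q'):\ \mathrm{JS}(p\|q)=\mathrm{JS}(p'\|q')\},$$
where the supremum is over all finite alphabets. This is half the vertical width of the joint range of the two divergences (Harremoës & Vajda, 2011). Changing the task cannot reduce it.

**Theorem 1.** *For every bounded symmetric $f$-divergence $D_g\not\equiv0$,*
$$\lim_{n\to\infty}\ \inf_{\ell,\phi}\ \operatorname{err}_n(D^\phi_\ell,g)=E(g).$$
*Log loss with one fixed $\phi$ has error at most $E(g)$ for every $n$. The lower bound holds even if $\phi$ is an arbitrary function.*

All theorems are proved in Appendix A.

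A large alphabet is needed. With two outcomes, identify a distribution with $t\in[0,1]$ and take $H(t)=-e^t$, the infimum of its tangent lines. The ratio of the two gaps is $-e^{(p-q)/2}$, so the gaps determine any pair with $p\neq q$. Every continuous strict divergence is therefore a continuous function on the compact set of attainable gaps. Extending it nonnegatively and adding the distance to that set gives a valid $\phi$.

### 3.2 GENERAL MIXTURES

Fix a set $T\subset[-1,1]$ of $r\ge2$ mixture weights.

**Definition 1** ($T$-statistic). *A $T$-statistic with $k$ terms is a function*
$$D(p\|q)=\Phi\big(H_{\ell_1}(m_{s_1}),\dots,H_{\ell_k}(m_{s_k})\big),\qquad s_1,\dots,s_k\in T,$$
*where the losses $\ell_j$ and the function $\Phi$ are arbitrary.*

An H-divergence is a $\{-1,0,1\}$-statistic with three terms. For general $T$, the role of JS is played by the space $V_T$ of functions
$$v(x)=a+bx+\sum_{s\in T}c_s(1+sx)\log(1+sx),\qquad \sum_sc_s=\sum_ssc_s=0.\tag{1}$$
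These include generators of skewed JS divergences (Lin, 1991; Nielsen, 2020). In particular, $V_{\{-1,0,1\}}$ is spanned by $1$, $x$ and $g_{\rm JS}$. For continuous $g$ on $[-1,1]$ define
$$E_T(g)=\min_{v\in V_T}\ \max_{\alpha\in\mathcal B}\Big|\int(g-v)\,d\alpha\Big|.$$
We say that two measures *agree on $V_T$* if they give each $v\in V_T$ the same integral.

**Lemma 1.** *Let $\Pi(x)=\prod_{s\in T}(1+sx)$.*

1. *For $v$ as in (1), $D_v(p\|q)=a-\sum_sc_sH_{\rm Sh}(m_s)$.*
2. *$V_T$ has dimension $r$. It consists of those $v$ for which $\Pi v''$ is a polynomial of degree at most $r-3$.*
3. *$2E_T(g)$ is the maximum of $\int g\,d(\alpha-\alpha')$ over all $\alpha,\alpha'\in\mathcal B$ that agree on $V_T$.*

### 3.3 PAIRS WITH INDISTINGUISHABLE MIXTURES

**Definition 2** (Twins). *Two pairs $(P,Q)$ and $(P',Q')$ on the same finite set are $T$-twins if, for each $s\in T$, the mixture $m'_s$ of the second pair is a permutation of the mixture $m_s$ of the first.*

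The permutation may depend on $s$. The mixtures of twins have equal Shannon entropies, so their Blackwell measures agree on $V_T$. They also have equal Rényi entropies and equal values of every other symmetric function. In the limit, these additional equalities place no further constraint on the Blackwell measures.

**Theorem 2.** *Two measures $\alpha,\alpha'\in\mathcal B$ agree on $V_T$ if and only if there is a sequence of $T$-twins whose Blackwell measures converge weakly to $\alpha$ and $\alpha'$. The twins can be chosen with $P+Q>0$ and $P'+Q'>0$ everywhere.*

Intuitively, we spread the outcomes over many scales of probability. The only constraints that survive averaging over scales are those compatible with rescaling, and they come from $t\log t$.

### 3.4 EXACT RELATIONSHIP TO $f$-DIVERGENCES

**Theorem 3.** *Let $D_g$ be an $f$-divergence, bounded or not. If $g\in V_T$, then $D_g$ is a $T$-statistic with $r$ terms on every alphabet. Otherwise there is $\delta=\delta(g,T)>0$ such that every $T$-statistic $D$ with $k$ terms has*
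$$\operatorname{err}_n(D,g)\ge\delta\qquad\text{whenever } n\ge2^r(k+1).$$

Thus either $r$ terms suffice, or the number of terms must be linear in $n$. Linear growth is enough, since $2n$ one-action tasks reveal two mixtures and hence $p$ and $q$. Taking $r=k=3$ identifies the overlap in Figure 1 of Zhao et al. (2022).

**Corollary 1.** *On 32 or more outcomes, an $f$-divergence that is an H-divergence is a multiple of JS.*

### 3.5 APPROXIMATION

Call a loss *label invariant* if $H_\ell$ is unchanged by permutations of the outcomes. The second condition below is the hypothesis of the estimation theorem of Zhao et al. (2022), with the bound allowed to grow.

**Theorem 4.** *Let $D_g$ be a bounded $f$-divergence, and let $D_n$ be a $T$-statistic on $\mathcal P_n$ with $k_n$ terms. Suppose that either*

1. *all its losses are label invariant; or*
2. *all its losses lie in $[0,C_n]$, $\Phi$ is 1-Lipschitz for the $\infty$-norm, and $C_n^2\log(2k_n)=o(n)$.*

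*Then $\liminf_n\operatorname{err}_n(D_n,g)\ge E_T(g)$. Each class contains a sequence with $r$ terms whose error tends to $E_T(g)$.*

With uniformly bounded losses and a 1-Lipschitz $\Phi$, even $e^{o(n)}$ different tasks do no better than log loss. The condition $o(n)$ cannot be relaxed to $O(n)$. Indeed, total variation is $\max_A(p(A)-q(A))$, a 1-Lipschitz function of $2^{n+1}$ one-action losses bounded by 2.

## 4 APPLICATION: TOTAL VARIATION

**One mixture.** The joint range of $(\mathrm{JS},\mathrm{TV})$ lies between the concave curve $(g_{\rm JS}(x),x)$, $0\le x\le1$, and its chord. Its width is the maximum of $x-g_{\rm JS}(x)/\log2$, which is attained at $x=3/5$ and equals $\log_2\frac54$. Theorem 1 gives the following.

**Corollary 2.** *As $n\to\infty$, the smallest worst-case error of an H-divergence as an approximation to total variation tends to $\frac12\log_2\frac54=0.1609\ldots$*

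**Many mixtures.** Let $e_d$ be the best uniform error in approximating $|x|$ on $[-1,1]$ by polynomials of degree at most $d$. Bernstein (1914; 1938) proved that $de_d$ converges to a constant $\beta=0.2801\ldots$, and that
$$\beta=\inf\Big\{\sup_{u\in\mathbb R}\big|w(u)-|u|\big|:\ w\text{ entire of exponential type at most }1\Big\}.\tag{2}$$
See Lubinsky (2007) for a modern account. The same constant appears in nonsmooth estimation through moment matching (Cai & Low, 2011).

**Theorem 5.** $\displaystyle\lim_{r\to\infty}\ r\inf_{|T|=r}E_T(|x|)=\beta.$

Within either class of Theorem 4, measuring total variation to accuracy $\varepsilon$ on all large alphabets therefore takes $(\beta+o(1))/\varepsilon$ fixed mixtures. The optimum is approached by placing every weight close to the equal mixture. With three such weights the error approaches at most $e_2=1/8$, which already improves on Corollary 2.

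# A PROOFS

## A.1 THE SPACE $V_T$

*Proof of Lemma 1.* With $x=z/y$, the constraints in (1) cancel the terms containing $\log y$, so
$$y\,v(z/y)=ay+bz+\sum_sc_s(y+sz)\log(y+sz).\tag{3}$$
Summing over outcomes proves part 1.

We have $v''=\sum_sc_ss^2/(1+sx)$. If this vanishes, then $c_s=0$ for $s\ne0$, and hence for all $s$. So $\dim V_T=r$. The constraints also give $x^2v''=\sum_sc_s/(1+sx)$, so the polynomial $\Pi v''$ has degree at most $r-3$. The functions with this property form an $r$-dimensional space, which proves part 2.

Since $V_T$ contains the constants,
$$2E_T(g)=\min_{v\in V_T}\max_{\alpha,\alpha'\in\mathcal B}\int(g-v)\,d(\alpha-\alpha').$$
The set $\mathcal B^2$ is convex and weakly compact, so the minimax theorem applies. The infimum over $v$ is $-\infty$ unless $\alpha$ and $\alpha'$ agree on $V_T$. This proves part 3. $\square$

**Lemma 2.** *Let $\mathcal D=\prod_{s\in T}(\partial_z-s\partial_y)$ and $x=z/y$. On the cone $|z|<y$,*
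$$\mathcal D[y\,h(x)]=y^{1-r}(\Pi h'')^{(r-2)}(x),\qquad \mathcal D[y^{r-3}h(x)]=y^{-3}(\Pi h^{(r-2)})''(x).$$

*Proof.* Direct differentiation gives $(\partial_z-s\partial_y)[y^ah]=y^{a-1}A_{s,a}h$, where $A_{s,a}h=(1+sx)h'-sah$. List $T$ as $s_1,\dots,s_r$. Then $\mathcal D[yh]=y^{1-r}\mathcal Lh$ with
$$\mathcal L=A_{s_r,2-r}\cdots A_{s_2,0}A_{s_1,1}.$$
This operator has order $r$ and leading coefficient $\Pi$. It annihilates $V_T$ by (3). The operator $h\mapsto(\Pi h'')^{(r-2)}$ has the same order, leading coefficient and $r$-dimensional kernel, so the two are equal.

The formal adjoint of $A_{s,a}$ is $-A_{s,-1-a}$. Hence
$$A_{s_1,-2}\cdots A_{s_r,r-3}\,h=(-1)^r\mathcal L^*h=(\Pi h^{(r-2)})'',$$
which is the second identity. $\square$

## A.2 CONSTRUCTING TWINS

*Proof of Theorem 2.* The "if" direction follows from Lemma 1, part 1, and weak convergence.

For the converse, consider finitely supported nonnegative measures $\Lambda,\Lambda'$ on $\{y>0,\ |z|\le y\}$. Call them *matched* if they have the same image under $(y,z)\mapsto y+sz$ for each $s\in T$. Put $\alpha_\Lambda=\int y\,\delta_{z/y}\,d\Lambda$. Let $\mathcal C$ be the weak closure of the set of pairs $(\alpha_\Lambda,\alpha_{\Lambda'})$ with $\Lambda,\Lambda'$ matched. The set $\mathcal C$ is closed under addition and contains $(\gamma,\gamma)$ for every finite nonnegative measure $\gamma$.

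**Step 1: if $\rho\in C_c^\infty(-1,1)$ is orthogonal to $V_T$, then $(\rho^+dx,\rho^-dx)\in\mathcal C$.**

Since $\rho$ is orthogonal to $1$ and $x$, we can write $\rho=W''$ with $W\in C_c^\infty(-1,1)$. By Lemma 1, part 2, $W/\Pi$ is orthogonal to all polynomials of degree at most $r-3$. Thus $W/\Pi=\psi^{(r-2)}$ for some $\psi\in C_c^\infty(-1,1)$. Lemma 2 gives
$$\mathcal D[y^{r-3}\psi(z/y)]=y^{-3}\rho(z/y).$$

The vectors $(-s,1)$ need not generate a lattice, so we add coordinates $w\in\mathbb R^{r-2}$. The vectors $\mathbf e_s=(-s,1,s^2,\dots,s^{r-1})$, $s\in T$, form a basis of $(y,z,w)$-space. Take smooth compactly supported probability densities $\chi$ on $\mathbb R$ and $\zeta$ on $\mathbb R^{r-2}$. Let $\chi_R$ and $\zeta_{R'}$ be the probability densities obtained by dilating them by $R$ and $R'$. Define
$$\Psi(y,z,w)=y^{r-3}\psi(z/y)\,\chi_R(\log y)\,\zeta_{R'}(w).$$
This function has compact support in $\{|z|<y\}$. By the product rule,
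$$F:=\Big(\prod_s\partial_{\mathbf e_s}\Big)\Psi=y^{-3}\rho(z/y)\chi_R(\log y)\zeta_{R'}(w)+F_1+F_2.$$
Here $F_2$ collects the terms in which $\zeta_{R'}$ is differentiated, and $F_1$ collects the remaining terms in which $\chi_R$ is differentiated.

Each term of $F_1$ has the form $y^{-3}h(z/y)\chi_R^{(j)}(\log y)\zeta_{R'}(w)$, with $j\ge1$ and a fixed $h\in C_c^\infty$. Since $y\cdot y^{-3}\,dy\,dz=d(\log y)\,dx$, we get $\int y|F_1|=O(1/R)$. Also $\int y|F_2|=O_R(1/R')$. The same change of variables shows that the positive and negative parts of the main term, weighted by $y$, have images $\rho^\pm dx$ under $z/y$. So the images of $yF^\pm$ are arbitrarily close to $\rho^\pm dx$ if we take $R$ large and then $R'$ large.

On the lattice generated by the vectors $\delta\mathbf e_s$, put
$$\eta=|\det(\mathbf e_s)|\,\Big(\prod_s\Delta_{\delta\mathbf e_s}\Big)\Psi,$$
where $\Delta$ is the forward difference. The sum of $\eta$ along any lattice line in direction $\mathbf e_s$ is zero, and $y+sz$ is constant on that line. For small $\delta$, the images $\Lambda,\Lambda'$ of $\eta^+,\eta^-$ in the $(y,z)$-plane are therefore matched. Moreover, $\eta$ equals the volume of a lattice cell times $F+O(\delta)$. By convergence of Riemann sums, $\alpha_\Lambda$ and $\alpha_{\Lambda'}$ tend weakly to the images of $yF^\pm$ as $\delta\to0$. This completes Step 1.

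**Step 2: $(\alpha,\alpha')\in\mathcal C$.**

Approximate $\alpha,\alpha'$ weakly by densities $a_j,a'_j\in C_c^\infty(-1,1)$. The functional on $V_T$ induced by $a_j-a_j'$ tends to zero. Every functional on this finite-dimensional space is induced by a test function. We can therefore choose $d_j\in C_c^\infty(-1,1)$ with $\|d_j\|_1\to0$ such that $\rho_j=a_j-a'_j-d_j$ is orthogonal to $V_T$.

The nonnegative pair $(a_j+d_j^-,\,a_j'+d_j^+)$ has difference $\rho_j$. It is the sum of $(\rho_j^+,\rho_j^-)$ and a pair of equal measures, so it lies in $\mathcal C$. Its limit $(\alpha,\alpha')$ does too.

**Step 3: normalization.**

Take matched $\Lambda,\Lambda'$ with $(\alpha_\Lambda,\alpha_{\Lambda'})$ close to $(\alpha,\alpha')$. For fixed supports, being matched is a homogeneous linear system with integer coefficients. We may thus perturb the positive weights to be rational. Multiply the weights by a common denominator and divide the points by the same number. This preserves both $\alpha_\Lambda,\alpha_{\Lambda'}$ and the matching.

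We now have two lists of points of equal length. Because $r\ge2$, they have the same sum $(Y,Z)$. This sum is close to $(1,0)$, since $\alpha\in\mathcal B$. If $Z\ne0$, append $(|Z|,-Z)$ to both lists. Divide all points by $Y+|Z|$. Setting $P=y+z$ and $Q=y-z$ on the first list, and likewise on the second, gives the required twins. $\square$

## A.3 ARBITRARY LOSSES

An arbitrary loss can distinguish a distribution from its permutations. The next lemma supplies exact symmetry under commuting involutions.

**Lemma 3.** *Let $G=\mathbb F_2^c$ act nontrivially on a finite set $\Omega$. Let $\mu_1,\dots,\mu_d$ be distributions on $\Omega$, and let $H_1,\dots,H_d$ be continuous functions on $\mathcal P_n$. If $n\ge|\Omega|+d(|G|-1)$, there are distributions $(\kappa_\omega)_{\omega\in\Omega}$ in $\mathcal P_n$ with disjoint supports such that*
$$H_j(\kappa(h\mu_j))=H_j(\kappa\mu_j)\qquad\text{for all }j\text{ and all }h\in G.$$

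*Proof.* We use two published results.

- The space $\mathcal K$ of all such families $\kappa$ is $(n-|\Omega|-1)$-connected (Bárány et al., 1981, Lemma 1; see Blagojević & Ziegler, 2017, Theorem 3.4).
- Suppose $G$ acts on $X$ and on the sphere $S^N$, in both cases with no point fixed by the whole group. If $\tilde H^i(X;\mathbb F_2)=0$ for $i\le N$, there is no equivariant map $X\to S^N$ (Volovikov, 1996).

The group acts on $\mathcal K$ by permuting indices, with no fixed point. The map $\kappa\mapsto\big(H_j(\kappa(h\mu_j))\big)_{j,h}\in(\mathbb R^d)^G$ is equivariant. Subtract its average over $h$. The result lies in a representation of dimension $d(|G|-1)$ with no nonzero fixed vector. If it never vanished, normalizing it would give an equivariant map to a sphere of dimension $d(|G|-1)-1\le n-|\Omega|-1$. This is impossible, and any zero gives the required $\kappa$. $\square$

The permutations relating twins need not commute, so Lemma 3 does not apply to them directly. To prove Theorem 1, we turn twins into a stationary bit sequence. Erasing the bits in the two opposite orders gives two chains of pairs that use only bit flips and have the same total gap.

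*Proof of Theorem 1.* **Upper bound.** Since $g$ and $g_{\rm JS}$ are even, the joint range of $(\mathrm{JS},D_g)$ is the convex hull of $\{(g_{\rm JS}(x),g(x)):0\le x\le1\}$. Its upper and lower boundaries are continuous on $[0,\log2]$. Their average $\varphi$ vanishes at 0, and is positive elsewhere because $g(1)>0$. Extend $\varphi$ by constants and take $\phi(\theta,\lambda)=\varphi((\theta+\lambda)/2)$. With log loss, the error is at most $E(g)$.

**Step 1: a stationary process.** Fix $\varepsilon>0$. Theorem 2 gives $\{-1,0,1\}$-twins on some $N$ outcomes with
$$a:=D_g(P\|Q),\qquad b:=D_g(P'\|Q'),\qquad a-b\ge2E(g)-\varepsilon.$$
Relabel the second pair so that both pairs have the same midpoint $M>0$. Choose permutations $\sigma_0,\sigma_1$ with $P'(\sigma_0i)=P(i)$ and $Q'(\sigma_1i)=Q(i)$.

Draw $S_0\sim M$. In state $S_{j-1}=i$, emit $B_j=0$ with probability $P(i)/(2M(i))$ and $B_j=1$ otherwise. Then move to $S_j=\sigma_{B_j}i$. We have
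$$\Pr[S_1=i,B_1=0]=P'(i)/2,\qquad \Pr[S_1=i,B_1=1]=Q'(i)/2.$$
So the process is stationary. Its time reversal is the same construction with $P',Q',\sigma_0^{-1},\sigma_1^{-1}$.

Let $\xi_j=\mathbb E[(-1)^{B_j}\mid B_{<j}]$ and $\xi_j^*=\mathbb E[(-1)^{B_j}\mid S_0,B_{<j}]$. The state $S_{j-1}$ is determined by $S_0$ and $B_{<j}$. Hence $\xi^*_j=\frac{P-Q}{P+Q}(S_{j-1})$, which has law $\alpha_{P,Q}$. Pinsker's inequality and the chain rule give
$$\tfrac12\sum_j\mathbb E(\xi_j^*-\xi_j)^2\le\sum_jI(B_j;S_0\mid B_{<j})\le\log N.$$
This is a form of asymptotic synchronization (Travers & Crutchfield, 2011). It implies that $a_j:=\mathbb Eg(\xi_j)\to a$. The corresponding numbers $b_j$ for the reversed process tend to $b$.

Choose $K_0$ so that $a_j\ge a-\varepsilon$ and $b_j\le b+\varepsilon$ for $j>K_0$. Next choose an integer $L\ge1$ with $K_0g(1)/L\le\varepsilon$. Finally choose $K>K_0$ so large that
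$$\varrho=\frac{K-K_0}{K+L-1}\qquad\text{satisfies}\qquad \max_x|g(x)-g(\varrho x)|\le\varepsilon.$$

**Step 2: two chains.** Let $\mu_j$ be the law on $\mathbb F_2^K$ obtained by keeping the first $j$ bits of $(B_1,\dots,B_K)$ and replacing the others by independent fair bits. Define $\nu_j$ by keeping the last $j$ bits. Then $\mu_0=\nu_0$ and $\mu_K=\nu_K$. If $\tau_j$ flips bit $j$, evenness of $g$ gives
$$\mu_{j-1}=\tfrac12(\mu_j+\tau_j\mu_j),\qquad D_g(\mu_j\|\tau_j\mu_j)=a_j.$$
The same identities hold with $\nu_j$, $\tau_{K+1-j}$ and $b_j$.

The first $K_0$ values $b_j$ may be large, so we run $L$ copies of the second chain with staggered starts. Let $\Omega=\{0,\dots,L-1\}\times\mathbb F_2^K$, and let $G=(\mathbb F_2^K)^L$ act by flipping bits separately in each copy. Put
$$\bar\mu_j=\frac1L\sum_i\delta_i\otimes\mu_j\quad(0\le j\le K),\qquad \bar\nu_t=\frac1L\sum_i\delta_i\otimes\nu_{t-i}\quad(0\le t\le K+L-1),$$
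where indices of $\nu$ are clipped to $[0,K]$. The two chains have the same endpoints.

For each $t\ge1$ there is $h_t\in G$ with $\bar\nu_{t-1}=\frac12(\bar\nu_t+h_t\bar\nu_t)$. It flips the appropriate bit in each copy with $1\le t-i\le K$ and fixes the other copies. Setting $b_j=0$ outside $[1,K]$, we get
$$D_g(\bar\nu_t\|h_t\bar\nu_t)=\frac1L\sum_ib_{t-i}\le b+2\varepsilon.\tag{4}$$

We also shorten the steps of the first chain. Let $\mu_j^\circ=(1-\varrho)\bar\mu_{j-1}+\varrho\bar\mu_j$, and let $\tau_j$ act on all copies. The pair $(\mu_j^\circ,\tau_j\mu_j^\circ)$ has midpoint $\bar\mu_{j-1}$, and
$$D_g(\mu_j^\circ\|\tau_j\mu_j^\circ)=\mathbb Eg(\varrho\xi_j)\ge a-2\varepsilon\qquad(j>K_0).\tag{5}$$

**Step 3: equal gaps.** Nothing so far depends on $n$ or $\ell$. For $n$ large and any $\ell$, apply Lemma 3 to $H_\ell$ and all the distributions $\bar\mu_j,\mu_j^\circ,\bar\nu_t$. Write $H(\mu)=H_\ell(\kappa\mu)$. This function is concave, and $\kappa$ preserves mixtures and $D_g$.

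Call a pair *balanced* if its members have equal $H$. Its *gap* is the value of $H$ at the midpoint minus this common value. All the pairs in Step 2 on $\Omega$ are balanced. Along each chain the gaps are nonnegative and sum to $\Gamma=H(\bar\mu_0)-H(\bar\mu_K)$.

Some $j>K_0$ therefore has $H(\bar\mu_{j-1})-H(\bar\mu_j)\le\Gamma/(K-K_0)$. By concavity, the pair in (5) has gap
$$A\le\frac{\varrho\,\Gamma}{K-K_0}=\frac{\Gamma}{K+L-1}.$$
The second chain has $K+L-1$ steps, so some pair $(p,q)$ in (4) has gap at least $A$.

We shorten this pair until its gap is $A$. The function $s\mapsto H(m_s)$ is continuous and concave, with equal values at $\pm1$. If it is constant, then $A=0$ and nothing is needed. Otherwise raise a level from $H(p)$ to the maximum of the function. The endpoints $s_-\le s_+$ of the superlevel interval move continuously. The pair $(m_{s_+},m_{s_-})$ stays balanced, and its gap ends at zero. At some level the gap equals $A$. This pair is a convex combination of $(p,q)$, $(p,p)$ and $(q,q)$, so by joint convexity its $D_g$ is still at most $b+2\varepsilon$.

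After applying $\kappa$, we have two pairs in $\mathcal P_n$ with H-divergence $\phi(A,A)$. Their values of $D_g$ differ by at least $2E(g)-5\varepsilon$. Hence $\operatorname{err}_n(D_\ell^\phi,g)\ge E(g)-\frac52\varepsilon$. $\square$

*Proof of Theorem 3.* The first statement is Lemma 1, part 1. Suppose $g\notin V_T$, and put $\tilde g(y,z)=yg(z/y)$ on $|z|<y$. Consider configurations
$$u_\omega=u+\varepsilon\sum_{s\in T}\omega_s\,(-s,1),\qquad\omega\in\{0,1\}^T,$$
contained in this open cone. For at least one of them,
$$\sum_\omega(-1)^{|\omega|}\tilde g(u_\omega)\ne0.\tag{6}$$
Otherwise, dividing by $\varepsilon^r$ and letting $\varepsilon\to0$ would give $\mathcal D\tilde g=0$ in the sense of distributions. Lemma 2 extends to continuous $h$ by mollification. It would follow that $(\Pi g'')^{(r-2)}=0$, and hence $g\in V_T$.

Since $r\ge2$, the even vertices and the odd vertices have the same sum $(Y,Z)$. Add a point $u_*=(|Z|+1,-Z)$ and divide all points by $Y+|Z|+1$. Let $\Omega=\{0,1\}^T\cup\{*\}$. Define $(P,Q)$ to have coordinates $(y,z)=u_\omega$ at the even vertices and at $*$, and zero elsewhere. Define $(P',Q')$ in the same way from the odd vertices. By (6), their finite values of $D_g$ differ by some $2\delta>0$.

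Flipping $\omega_s$ changes the parity and preserves $y+sz$. Thus $m'_s=\tau_sm_s$ for each $s\in T$. Apply Lemma 3 with $G=\mathbb F_2^T$, $H_j=H_{\ell_j}$ and $\mu_j=m_{s_j}$. This is allowed because $2^r(k+1)\ge2^r+1+k(2^r-1)$. The pairs $(\kappa P,\kappa Q)$ and $(\kappa P',\kappa Q')$ give $\Phi$ identical arguments, so the error on one of them is at least $\delta$. $\square$

## A.4 OPTIMALITY OF LOG LOSS FOR GENERAL MIXTURES

*Proof of Theorem 4.* Take $v$ attaining $E_T(g)$. By Lemma 1, $D_v$ is a label invariant statistic with error at most $E_T(g)$.

For the second class, restrict log loss to actions whose coordinates are at least $n^{-2}$. The loss then lies in $[0,2\log n]$. The action $(1-1/n)p+n^{-2}$ shows that its H-entropy exceeds $H_{\rm Sh}(p)$ by at most $-\log(1-1/n)$. Multiplying the loss by $1+\sum_s|c_s|$ and dividing the coefficients by the same number makes $\Phi$ 1-Lipschitz. This gives error at most $E_T(g)+o(1)$ with $C_n=O(\log n)$.

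For the lower bound, fix $\varepsilon>0$. Lemma 1, part 3, and Theorem 2 give $T$-twins on some $N$ outcomes whose values of $D_g$ differ by at least $2E_T(g)-\varepsilon$. In case 1, pad them with zeros. Then $D_n$ has the same value on both pairs.

In case 2, fix $N$ disjoint blocks of $\lfloor n/N\rfloor$ outcomes. For a uniformly random permutation $\pi$ of all $n$ outcomes, let $\kappa_i$ be uniform on the image of block $i$. Since $m'_s$ is a permutation of $m_s$, the random variables
$$U_j=H_{\ell_j}(\kappa m_{s_j}),\qquad U'_j=H_{\ell_j}(\kappa m'_{s_j})$$
have the same mean. Composing $\pi$ with a transposition changes each by at most $c=2NC_n/n$.

Maurey's (1979) inequality states that such a function of a random permutation satisfies $\mathbb Ee^{t(U-\mathbb EU)}\le e^{t^2nc^2/2}$ for all real $t$. The usual bound for a maximum of subgaussian variables gives
$$\mathbb E\max_j|U_j-U'_j|\le4NC_n\sqrt{2\log(2k_n)/n}=o(1).$$
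For some $\pi$, the two values of $D_n$ therefore differ by $o(1)$. In both cases $\liminf_n\operatorname{err}_n(D_n,g)\ge E_T(g)-\varepsilon/2$. $\square$

## A.5 BERNSTEIN'S CONSTANT

*Proof of Theorem 5.* Let $v_0$ be the best polynomial approximation to $|x|$ of degree at most $r-1$. Solve $v''=v_0''/\Pi$ with the same value and slope as $v_0$ at zero. Then $v\in V_T$, and $v\to v_0$ uniformly as the elements of $T$ tend to zero. Hence $\inf_TE_T(|x|)\le e_{r-1}\sim\beta/r$.

For the lower bound, suppose $rE_T(|x|)\to\beta'<\infty$ along a sequence of sets $T$ with $r\to\infty$. We show that $\beta'\ge\beta$, following Bernstein's method of rescaling at the singularity.

**Step 1: rescaling.** Let $v$ attain $e=E_T(|x|)$, and put $h=v-|x|$. The least concave majorant of $h$ at zero equals $\max_{\alpha\in\mathcal B}\int h\,d\alpha\le e$. Taking a supporting line, and doing the same for $-h$, gives
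$$-e+b_2x\le h(x)\le e+b_1x.$$
Evaluating at $\pm1$ shows $|b_1-b_2|\le2e$. After subtracting $\frac12(b_1+b_2)x$ from $v$, we have $|h(x)|\le e(1+|x|)$.

The functions $rh(u/r)\mathbf 1_{|u|<r}$ are uniformly bounded. Pass to a weak-* limit $h_\infty$ in $L^\infty(\mathbb R)$. Then $\|h_\infty\|_\infty\le\beta'$. Put $w(u)=|u|+h_\infty(u)$.

It suffices to show that the Fourier transform of $w$ is supported in $[-1,1]$. The Paley-Wiener-Schwartz theorem then makes $w$ almost everywhere equal to an entire function of exponential type at most 1, and (2) gives $\beta'\ge\beta$.

**Step 2: a test function.** Fix $\eta>0$ and $\xi>1+4\eta$. Let $T^\circ=T\cap(-1,1)$ and $\Pi^\circ=\prod_{s\in T^\circ}(1+sx)$. For $\iota\in\{0,1\}$ define
$$J=\Big\lceil\xi r-\sum_{s\in T^\circ}\sqrt{1-s^2}\Big\rceil+\iota,\qquad \Theta(x)=J\arccos x+\sum_{s\in T^\circ}\arccos\frac{x+s}{1+sx}.$$
Note that $J\ge(\xi-1)r$. For every real polynomial $R$ of degree less than $J+|T^\circ|$,
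$$\int_{-1}^1\frac{R(x)}{\Pi^\circ(x)}\,\frac{\cos\Theta(x)}{\sqrt{1-x^2}}\,dx=0.\tag{7}$$

This is Bernstein-Szegő orthogonality, and we include its proof. Write $x=\cos\theta$, $\zeta=e^{i\theta}$ and $s=2a_s/(1+a_s^2)$ with $|a_s|<1$. For $0<\theta<\pi$ we have $e^{i\Theta}=\zeta^J\prod_s\frac{\zeta+a_s}{1+a_s\zeta}$. Therefore
$$\frac{R}{\Pi^\circ}e^{i\Theta}=R\Big(\frac{\zeta+\zeta^{-1}}2\Big)\,\zeta^{J+|T^\circ|}\prod_{s\in T^\circ}\frac{1+a_s^2}{(1+a_s\zeta)^2}.$$
The right side is analytic on the closed unit disc, vanishes at zero, and has real coefficients. Its real part thus integrates to zero over the upper half circle, which is (7).

Choose odd integers $M\sim\eta r$. The function $S(x)=\sin(M\arcsin x)/(Mx)$ is a polynomial of degree $M-1$. Set
$$W(x)=(1-x^2)^{7/2}S(x)^4\cos\Theta(x).$$
By Lemma 1, $R=\Pi^\circ v''(1-x^2)^4S^4$ is a polynomial of degree at most $|T^\circ|+4M+1$. For large $r$ this is less than $|T^\circ|+J$. So (7) gives $\int v''W\,dx=0$.

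**Step 3: passing to the limit.** We have
$$-\frac d{dx}\arccos\frac{x+s}{1+sx}=\frac{\sqrt{1-s^2}}{(1+sx)\sqrt{1-x^2}}\le\frac1{1-x^2}.$$
The logarithmic derivative of the middle expression is at most $3/(1-x^2)$ in absolute value. Hence $|\Theta^{(j)}|\le Cr(1-x^2)^{-j}$ for $j=1,2$, where $C$ depends only on $\xi$ and $\eta$. The same bounds hold for $M\arcsin x$.

Near the endpoints, $W$ and $W'$ vanish to order at least $5/2$, while $v'$ grows at most logarithmically. Integrating by parts twice gives $\int vW''\,dx=0$. With $W_r(u)=W(u/r)$, this reads
$$\int_{-r}^r\big(|u|+rh(u/r)\big)W_r''(u)\,du=0.\tag{8}$$

Each of the first two $u$-derivatives of the trigonometric factors costs at most $C/(1-x^2)$. The factor $(1-x^2)^{7/2}$ absorbs these costs. Together with the factor $(Mx)^{-4}$, this gives $|W_r''(u)|\le C|u|^{-4}$ for $1\le|u|<r$.

The function $\Theta$ is analytic on $|x|\le\frac12$ with $\Theta'=O(r)$ there, and $\Theta'(0)=-\xi r+O(1)$. So $\Theta(u/r)-\Theta(0)\to-\xi u$ locally uniformly on $\mathbb C$. Likewise $S(u/r)\to\operatorname{sinc}(\eta u):=\sin(\eta u)/(\eta u)$.

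Pass to a subsequence on which $\Theta(0)$, for $\iota=0$, tends to some $\gamma$ modulo $2\pi$. Then
$$W_r(u)\to W_\infty(u)=\cos(\gamma+\iota\pi/2-\xi u)\operatorname{sinc}^4(\eta u),$$
locally with all derivatives. Extending $W_r$ by zero, the tail bound gives $(1+|u|)(W_r''-W_\infty'')\to0$ in $L^1(\mathbb R)$. We may therefore take the limit in (8). Combining the two values of $\iota$ yields
$$\int w(u)\big(e^{\pm i\xi u}\operatorname{sinc}^4(\eta u)\big)''\,du=0\qquad(\xi>1+4\eta).$$

Let $\varphi\in C_c^\infty(\mathbb R\setminus[-1,1])$. For small $\eta$, integrate this identity in the frequency against $\varphi$, and then let $\eta\to0$. Dominated convergence gives $\int w\,\hat\varphi''\,du=0$. The function $\hat\varphi''$ is the Fourier transform of $-\xi^2\varphi(\xi)$, and every test function supported outside $[-1,1]$ has this form. Thus $\hat w$ is supported in $[-1,1]$. $\square$

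# B DISCUSSION

**Scope.** The results concern exact optimal losses, so the lower bounds persist with unlimited data and perfect optimization. We have not optimized the alphabet size needed in Theorem 1. The upper bound in Theorem 5 uses nearby mixtures and large coefficients, which would amplify sampling error.

**Future work.** Theorems 1 and 3 need no symmetry or uniform bound on the losses. For asymmetric divergences, or for other sets of mixtures, we obtain the sharp error $E_T(g)$ only under one of the two conditions of Theorem 4. We do not know whether those conditions can be dropped when the number of terms is fixed.
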